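# The logarithmic cost of a common context for nearly compatible quantum observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp observables that are compatible in pairs can all be read off from a single orthonormal basis. We ask how accurate such a common context can be when the observables are only nearly compatible, as quantified by the mutual eigenspace disturbance (MED). For two observables, the error is at most a constant times the squared MED. We show that no such linear law holds for many. There are $m$ sharp observables whose squared MEDs have a bounded sum, while every basis mispredicts on average at least a constant times $\log m$ of their outcomes. This order is optimal. The linear law fails even for two-outcome observables, by a factor of order at least $\log\log m$. The extra factor has a topological origin. It disappears if a pure ancilla is available, but not if the ancilla is maximally mixed.

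---

*Introduction.*— Commuting sharp observables admit a classical description: there is one orthonormal basis whose elements determine all their outcomes. Real observables commute only approximately, and it is then important to know how much of this description survives.

Gao *et al.* [1] introduced the mutual eigenspace disturbance (MED), a measure of incompatibility that the quantum switch can estimate without access to measurement outcomes. They proposed clustering observers by their pairwise MEDs in order to find groups with approximately the same measurement context. For nondegenerate observables, the eigenbasis of any member of a tight cluster serves as that context. For degenerate observables, no member determines a basis. This raises a question: *do small pairwise MEDs simply add up to the error of the best common context?*

For two observables they do, by a theorem of de la Salle whose constant is independent of the dimension and of the number of outcomes [2]. Large families of two-outcome observables have been studied in the operator norm [3] and in the tracial norm [4], and there are tracial estimates for Hermitian matrices [5]. In the operator norm, topology can keep almost commuting matrices away from commuting ones [6], even when an approximate joint POVM exists [7]. We are not aware of earlier sharp observables for which the tracial error exceeds the summed incompatibility by an unbounded factor.

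In this paper we construct such observables, and we show that the construction is optimal up to constants.

*Context error.*— We identify a sharp observable on a $d$-dimensional system with its projective measurement $P=(P_a)$. Write $\tau=\mathrm{Tr}/d$ and $\|X\|_\tau^2=\tau(X^\dagger X)$. The dephasing channel $\mathscr Q(X)=\sum_bQ_bXQ_b$ is the orthogonal projection onto the operators that commute with $Q$. The MED is given by
$$
\mathrm{MED}(P,Q)^2=1-\sum_{a,b}\tau(P_aQ_bP_aQ_b)=\sum_a\|P_a-\mathscr Q(P_a)\|_\tau^2 .\tag{1}
$$
The *total incompatibility* of a family $P^1,\dots,P^m$ is
$$
\mathrm{Inc}:=\sum_{x<y}\mathrm{MED}(P^x,P^y)^2 .
$$

A *context* is an orthonormal basis $(\varphi_i)$, together with a predicted outcome $s_x(i)$ for each observable and each basis vector. The *context error* is the expected number of wrong predictions for the best context:
$$
\mathrm{Err}:=\min\ \frac1d\sum_{i=1}^d\sum_{x=1}^m\langle\varphi_i|\,I-P^x_{s_x(i)}\,|\varphi_i\rangle .
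$$
Equivalently, $2\,\mathrm{Err}$ is the minimum of $\sum_{x,a}\|P^x_a-\widetilde P^x_a\|_\tau^2$ over commuting projective measurements $\widetilde P^x$. For $m=2$, Theorem 1.4 of [2] gives $\mathrm{Err}\le10\,\mathrm{Inc}$.

With a pure ancilla, the basis can be replaced by any POVM $(G_s)$ whose outcomes are lists of predictions. The optimal error is then
$$
\mathrm{Err}_{\rm POVM}:=\min_G\sum_s\sum_x\tau\big(G_s(I-P^x_{s_x})\big).
$$

*Failure of the linear law.*— Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. Our main result is the following.

**Theorem 1.**

1. *For every $m\ge2$ and $1\le t\le m$, there are $m$ sharp observables with*
$$\mathrm{Inc}\le Ct,\qquad \mathrm{Err}\ge c\,t\log(2m/t).$$
2. *For every $m\ge3$, there are $m$ two-outcome sharp observables with*
$$\mathrm{Inc}\le C,\qquad\mathrm{Err}\ge c\log\log m .$$

*Both lower bounds persist when the observables are tensored with the identity on any finite-dimensional ancilla.*

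The proof occupies Appendices A–C. The following complement, proved in Appendix D, shows that the first bound cannot be improved.

**Theorem 2.** *Every family of $m$ sharp observables satisfies $\mathrm{Err}_{\rm POVM}\le2\,\mathrm{Inc}$. If $\mathrm{Inc}\le t$ with $0<t\le m$, then $\mathrm{Err}\le C\,t\log(2m/t)$.*

Consider a cluster of $m$ observers whose root-mean-square MED is at most $\epsilon$, where $C/m\le\epsilon\le c/\sqrt m$. The two theorems determine the worst-case fraction of observers who disagree with the best common context:
$$
\sup\frac{\mathrm{Err}}m=\Theta\!\left(m\epsilon^2\log\frac1{m\epsilon^2}\right).
$$
A joint POVM always achieves the fraction $m\epsilon^2$ or less.

*Origin of the logarithm.*— Our system is the lowest Landau level of a closed surface. Orthonormal bases of Landau levels and Chern bands are known to have slowly decaying tails [8]. In flat geometry, a fraction of order $r^{-2}$ of the weight lies beyond distance $r$. This is not enough for our purpose. The number of differing outcomes obeys the triangle inequality, so it grows at most linearly with distance, and $r\cdot r^{-2}$ is summable over dyadic scales. We need a geometry in which the fraction is of order $1/r$.

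The construction has three steps.

1. We bound the degree of any slowly varying map into projective space by the tails of an arbitrary orthonormal basis. The argument twists by a line bundle of small curvature, in the manner of Gromov and Lawson [9].
2. We build maps whose degree per unit area is of order $1/r$ and which change little over distances much smaller than $r$. They come from the toppling invariants of the abelian sandpile [10] on an expander.
3. We let the particle flip a qubit on each edge it crosses, so that distant positions have different records. This is the mod 2 homology cover used in coarse geometry by Arzhantseva, Guentner and Špakula [11]. The observables read these records.

Each of about $\log m$ dyadic scales then contributes a constant to the context error, while the total incompatibility stays bounded.

*Conclusions and outlook.*— Pairwise MEDs control approximate joint measurability linearly, but they control the existence of a common basis only up to an unavoidable logarithm.

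Our optimal examples have very many outcomes, and their dimension can be doubly exponential in $m$. For two-outcome observables with bounded total incompatibility, we have not determined the exact order: it lies between $\log\log m$ and $\log m$. It would also be interesting to know the smallest dimension at which the logarithm appears, and how much ancillary purity is needed to remove it.

## Appendix A: Orthonormal bases of a Landau level

Let $M$ be a compact connected Riemann surface of genus $g$, with canonical bundle $K$. Fix a smooth conformal metric whose area form $\omega$ has integral $2\pi\ell$, with $\ell$ a positive integer. We use three standard facts [12].

* There is a Hermitian holomorphic line bundle $L$ of degree $\ell$ with curvature $\omega$.
* Every unitary connection on a line bundle over $M$ is the Chern connection of a holomorphic structure.
* (Riemann–Roch and Hörmander's estimate.) If $L'$ has curvature at least $\omega/2$, then the holomorphic sections of $K\otimes L'$ form a space of dimension $\deg L'+g-1$. Every Lipschitz section $\sigma$ lies within $L^2$ distance $C\|\bar\partial\sigma\|$ of this space.

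Let $\mathcal H$ be the space of holomorphic sections of $K\otimes L$. If $F$ is a continuous map from $M$ to the rank-one projectors on a finite-dimensional space, $\deg F$ denotes the degree of the line bundle with fibres $\operatorname{ran}F(z)$. Lipschitz constants of such maps refer to the unnormalized Hilbert–Schmidt norm $\|\cdot\|_2$.

**Lemma 1.** *There is an absolute constant $\kappa>0$ with the following property. If $F$ is $\kappa$-Lipschitz, then for every $n$, every orthonormal basis $(\varphi_i)$ of $\mathcal H\otimes\mathbb C^n$, and all points $z_i\in M$,*
$$
n\,|\deg F|\le36\sum_i\int_M|\varphi_i(z)|^2\,\big(1-\mathrm{Tr}[F(z)F(z_i)]\big)^3\,\omega .
$$

**Proof.** By uniform approximation, we may assume that $F$ is smooth and $2\kappa$-Lipschitz. Replacing $F$ by its complex conjugate if necessary, we may assume that $\deg F=-\nu\le0$.

Give the bundle $N=\operatorname{ran}F$ the connection $F\circ\mathrm d$. Its curvature is at most $C\kappa^2\omega$ in absolute value. For small $\kappa$, the curvature of $L\otimes N$ is therefore at least $\omega/2$. The space $\mathcal H'$ of holomorphic sections of $K\otimes L\otimes N$ then has dimension $\dim\mathcal H-\nu$.

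Write $F(z_i)=|w_i\rangle\langle w_i|$, and consider the isometry
$$
\xi\mapsto\sigma_\xi=\sum_i\xi_i\,\varphi_i\otimes w_i .
$$
Since $\sigma_\xi$ is holomorphic, the $\bar\partial$-derivative of $F\sigma_\xi$ in the twisted bundle is $F(\bar\partial F)\sigma_\xi$. For small $\kappa$, Hörmander's estimate places $F\sigma_\xi$ within distance $\|\xi\|/10$ of $\mathcal H'\otimes\mathbb C^n$.

The vectors $\xi$ for which $F\sigma_\xi\perp\mathcal H'\otimes\mathbb C^n$ form a subspace $S$ of dimension at least $n\nu$. On this subspace $\|F\sigma_\xi\|\le\|\xi\|/10$, so
$$
\|(I-F)\sigma_\xi\|\ge\tfrac9{10}\|\xi\|\qquad(\xi\in S).\tag{A1}
$$

Put $p_i(z)=\mathrm{Tr}[F(z)F(z_i)]$, and split $(I-F)\sigma_\xi=Y_1\xi+Y_2\xi$, where
$$
Y_1\xi=\sum_i\xi_i\,p_i\,\varphi_i\otimes(I-F)w_i,\qquad
Y_2\xi=\sum_i\xi_i\,(1-p_i)\,\varphi_i\otimes(I-F)w_i .
$$
The vector $\sum_i\xi_i\,\varphi_i\otimes w_i\otimes w_i\otimes\overline{w_i}$ has norm $\|\xi\|$. The pointwise projectors $(I-F)\otimes F\otimes\overline F$ and $F\otimes(I-F)\otimes\overline F$ are mutually orthogonal, and each sends this vector to one of norm $\|Y_1\xi\|$. Hence $\|Y_1\xi\|\le\|\xi\|/\sqrt2$.

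By (A1), $\|Y_2\xi\|\ge\|\xi\|/6$ on $S$. Therefore
$$
\frac{n\nu}{36}\le\|Y_2\|_2^2=\sum_i\int_M|\varphi_i|^2(1-p_i)^3\,\omega .\qquad\blacksquare
$$

## Appendix B: Construction of the surface

**The base.** Glue copies of a fixed triangulated pair of pants according to a cubic expander graph [13]. This gives a closed oriented triangulated surface with $R$ triangles and with vertex degrees between $3$ and an absolute constant $\delta$. The number $R$ can be any sufficiently large multiple of a fixed integer.

The dual graph arises from the expander by replacing each vertex with a fixed connected graph. Its Laplacian $\Delta$, which acts on functions on the triangles, therefore has spectral gap at least an absolute constant $\gamma>0$.

Let $G_0$ be the graph of vertices and edges of the triangulation. For an oriented edge $e$, put $\chi_e=\mathbf 1_{\mathrm{left}(e)}-\mathbf 1_{\mathrm{right}(e)}\in\mathbb Z^R$. Summing counterclockwise around a triangle $p$ gives
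$$
\sum_{e\in\partial p}\chi_e=\Delta\mathbf 1_p .\tag{B1}
$$

**The first cover.** The sandpile group $\Lambda$ is the group of zero-sum vectors in $\mathbb Z^R$ modulo $\Delta\mathbb Z^R$. Its order is the number of spanning trees of the cubic dual graph [10], and so is at most $3^R$.

Cover $G_0$ by the graph with vertices $(v,\lambda)$, $\lambda\in\Lambda$, in which an edge $e$ from $v$ to $v'$ lifts to edges from $(v,\lambda)$ to $(v',\lambda+[\chi_e])$. Let $G_1$ be a connected component of this graph, with edge set $\mathcal E$. Then $|\mathcal E|\le\frac32R\,3^R$. By (B1), the boundary of each triangle lifts to closed triangles in $G_1$.

**The second cover.** Fix a vertex $v_0$ of $G_1$. The *record* of a walk starting at $v_0$ is the vector $\Phi\in\mathbb F_2^{\mathcal E}$ that counts its edge traversals mod 2. The record determines the endpoint $v(\Phi)$, because its mod 2 boundary is $v_0+v(\Phi)$.

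Let $G_2$ be the graph of all records, with $\Phi$ joined to $\Phi+\mathbf 1_e$ for every edge $e$ at $v(\Phi)$. This is a finite connected cover of $G_1$. Each lifted triangle boundary closes in $G_2$ after exactly two turns.

Fill each of the resulting 6-cycles with a regular Euclidean hexagon of unit side. Around each vertex, the hexagons are arranged like the triangles of the base. We obtain a closed oriented surface $M$ with a flat metric whose cone angles are all at least $2\pi$. If there are $h$ hexagons, there are $3h$ edges, and Euler's formula gives $g-1\le h$.

Choose one vertex of each hexagon, and call it $\Phi(z)$ for every $z$ in that hexagon, resolving boundary points arbitrarily. Define
$$
\rho(z,z')=\min\big\{R,\ \mathrm{dist}_{G_1}\big(v(\Phi(z)),v(\Phi(z'))\big)\big\}.
$$

**Lemma 2.** *For large $R$, there is a map $F$ from $M$ to rank-one projectors that is $CR^{-1/2}$-Lipschitz in the flat metric and satisfies*
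$$
|\deg F|=\frac{2h}R,\qquad1-\mathrm{Tr}[F(z)F(z')]\le\frac{C\,(1+\rho(z,z'))}R .
$$

**Proof.** For a real zero-sum vector $\chi$, let $\Delta^{-1}\chi$ be the zero-sum solution of $\Delta u=\chi$. Define the unit vector
$$
f(\chi)=R^{-1/2}\big(e^{2\pi\mathrm i\,(\Delta^{-1}\chi)(p)}\big)_p\in\mathbb C^R .
$$
Since $\Delta^{-1}\Delta\mathbf 1_p=\mathbf 1_p-1/R$, we have
$$
f(\chi+\Delta\mathbf 1_p)=e^{-2\pi\mathrm i/R}f(\chi).\tag{B2}
$$

On the lift of $e$ that starts at $(v,[\chi])$, let $F$ be the projector onto $f(\chi+s\chi_e)$, $0\le s\le1$. By (B2), both $F$ and the vector $f^{\otimes R}$ are well defined and continuous on $G_1$, and hence on $G_2$.

Because $\|\Delta^{-1}\chi_e\|\le\sqrt2/\gamma$, the vector $f$ moves at speed at most $CR^{-1/2}$. The boundary of each hexagon is therefore mapped into a ball of radius $CR^{-1/2}$ in projective space. Extend $F$ over the hexagon by coning in an affine chart around this ball. The extension is $CR^{-1/2}$-Lipschitz.

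*Degree.* Follow $f$ continuously around a hexagon, starting from a vector $w$. By (B1) and (B2), it ends at $e^{-4\pi\mathrm i/R}w$. It stays close to $w$ throughout, so the argument of $\langle w|f\rangle$ changes by exactly $-4\pi/R$.

The functional $\langle w|^{\otimes R}$ trivializes $(\operatorname{ran}F)^{\otimes R}$ over the hexagon. In this trivialization, the section $f^{\otimes R}$ has winding number $-2$ along the boundary. Adding the winding numbers of all hexagons gives $R\,|\deg F|=2h$.

*Distance bound.* A path of length $r$ in $G_1$ changes $\chi$ by a vector $\xi$ with $\|\xi\|_1\le2r$. Let $u$ be $\Delta^{-1}\xi$ minus one of its medians. Following Stampacchia's truncation method [14], put $b=\max\{-1,\min\{1,u\}\}$. Summing over the edges of the dual graph,
$$
\sum_{p\sim p'}(b_p-b_{p'})^2\le\sum_{p\sim p'}(b_p-b_{p'})(u_p-u_{p'})=\langle b,\xi\rangle\le2r .
$$
Thus $\sum_p(b_p-\bar b)^2\le2r/\gamma$, where $\bar b$ is the mean of $b$. Since $0$ is a median of $b$, we also have $R\bar b^2/2\le\sum_p(b_p-\bar b)^2$. Hence $\sum_pb_p^2\le6r/\gamma$, and
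$$
1-|\langle f(\chi)|f(\chi+\xi)\rangle|^2\le\frac1R\sum_p|e^{2\pi\mathrm iu_p}-1|^2\le\frac{4\pi^2}R\sum_pb_p^2\le\frac{Cr}R .
$$
The first inequality holds because its left side is the variance of $e^{2\pi\mathrm iu_p}$ for uniformly random $p$.

Finally, $(1-\mathrm{Tr}[FF'])^{1/2}$ is a metric bounded by $1$, and $F$ moves by at most $CR^{-1/2}$ within a hexagon. This extends the bound to all $z,z'$. ∎

Call a colouring of $\mathcal E$ *good* if every simple path with $r\le R$ edges uses at least $r/2$ colours. Giving every edge its own colour is good, but far fewer colours suffice.

**Lemma 3.** *There is a good colouring with $\mu=(32\delta)^2R$ colours.*

**Proof.** We use the Lovász local lemma, as in the theory of nonrepetitive colourings [15]. It states that finitely many bad events can be avoided simultaneously if they have weights $y_j\in(0,1)$ such that event $j$ has probability at most $y_j\prod(1-y_{j'})$. The product runs over the other events that share an underlying independent random variable with event $j$.

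Colour the edges independently and uniformly. If a path with $r\le R$ edges uses fewer than $r/2$ colours, then more than $r/2$ of its edges repeat an earlier colour. This has probability at most $2^r(R/\mu)^{r/2}=(16\delta)^{-r}$. Give this event the weight $(8\delta)^{-r}$.

An edge lies on at most $r\delta^r$ paths of length $r$. The events involving one edge therefore have total weight at most $\sum_rr8^{-r}<1/2$. For a path with $r$ edges, the product in the local lemma is thus at least $2^{-r}$, as required. ∎

Given a good colouring, let $d_H(\Phi,\Psi)$ be the number of colour classes on which $\Phi,\Psi\in\mathbb F_2^{\mathcal E}$ differ. The support of the sum of two records contains a simple path between their endpoints. Consequently,
$$
\rho(z,z')\le2\,d_H(\Phi(z),\Phi(z')).\tag{B3}
$$

## Appendix C: Proof of Theorem 1

**The system.** The flat metric makes $M$ a Riemann surface. Its area form is continuous in holomorphic coordinates, because the cone angles are at least $2\pi$.

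Fix a large absolute constant $B$. Choose a smooth positive area form $\omega$ that is at least $B$ times the flat one, with $\int\omega\in2\pi\mathbb Z$ and $\int\omega\le CBh$. Passing to the corresponding metric divides Lipschitz constants by at least $\sqrt B$.

Since $\mathrm{Tr}[F\,\mathrm dF]=0$, we have $\|\mathrm d(F^{\otimes k})\|_2^2=k\|\mathrm dF\|_2^2$. We can therefore choose $B$ so that $F^{\otimes k}$ is $\kappa$-Lipschitz for every $k\le R$. The space $\mathcal H$ of Appendix A then satisfies
$$
\dim\mathcal H=\ell+g-1\le Ch .\tag{C1}
$$

Let $\mathcal R$ consist of one qubit for each edge $e\in\mathcal E$, with bit flip $X_e$. The system is $\mathcal H\otimes\mathcal R$. Write $J$ for its inclusion into $L^2(M,K\otimes L)\otimes\mathcal R$.

**The observables.** Fix a good colouring with classes $\mathcal E_1,\dots,\mathcal E_\mu$. For $e\in\mathcal E$, define $g_e:M\to[0,1]$ as follows. It equals $\Phi_e$ at each vertex $\Phi$, it equals the average of the six vertex values at the centre of each hexagon, and it is affine on the six sectors. On any hexagon, only three of the functions $g_e$ are nonconstant, and all the others equal $\Phi(z)_e$.

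Define
$$
\Theta_x(z)=\frac\pi2\sum_{e\in\mathcal E_x}g_e(z)X_e,\qquad T_x=J^\dagger\Theta_xJ,\qquad U_x=e^{\mathrm iT_x}.
$$
Let $P^x$ be the computational basis measurement of the qubits in $\mathcal E_x$, and let $Q^x_a=U_x^\dagger P^x_aU_x$. Our family consists of the $2\mu$ observables $P^x$ and $Q^x$.

**Lemma 4.** *This family has $\mathrm{Inc}\le C$.*

**Proof.** Put $H_x=\Theta_xJ-JT_x=(I-JJ^\dagger)\Theta_xJ$. Almost everywhere, $\sum_x\|\bar\partial\Theta_x(z)\|^2\le C$ in operator norm. Hörmander's estimate and the Cauchy–Schwarz inequality give
$$
\sum_x\|H_x\sigma\|^2\le C\|\sigma\|^2,\qquad\Big\|\sum_xH_x\sigma_x\Big\|^2\le C\sum_x\|\sigma_x\|^2
$$
for all $\sigma,\sigma_x\in\mathcal H\otimes\mathcal R$. Thus $\sum_x\|H_x\|_\tau^2\le C$ and $\sum_xH_xH_x^\dagger\le CI$.

The operators $\Theta_x$ commute, so $[T_x,T_y]=H_y^\dagger H_x-H_x^\dagger H_y$. Applying Duhamel's formula twice gives $\|[U_x,U_y]\|_\tau\le\|[T_x,T_y]\|_\tau$. Hence
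$$
\sum_{x,y}\|[U_x,U_y]\|_\tau^2\le4\sum_y\tau\Big(H_y^\dagger\sum_xH_xH_x^\dagger\,H_y\Big)\le C.\tag{C2}
$$

Next, let $V_x$ be multiplication by $\prod_{e\in\mathcal E_x}(\mathrm iX_e)^{\Phi(z)_e}$. At each point, $V_x$ and $e^{\mathrm i\Theta_x}$ agree for all but at most three colours. Duhamel's formula also gives $\|JU_x-e^{\mathrm i\Theta_x}J\|_\tau\le\|H_x\|_\tau$. Therefore $W_x:=JU_x-V_xJ$ satisfies
$$
\sum_x\|W_x\|_\tau^2\le C.\tag{C3}
$$

For isometries $Y,Z$ and a projective measurement $P$, we have
$$
\sum_a\|Y^\dagger P_aY-Z^\dagger P_aZ\|_\tau^2\le4\|Y-Z\|_\tau^2 ,\tag{C4}
$$
as one sees by writing each difference as $Y^\dagger P_a(Y-Z)+(Y-Z)^\dagger P_aZ$. By (1), the MED is the distance from one measurement to the commutant of the other. There are three kinds of pairs.

* For $x\ne y$, $P^x$ commutes with $P^y$ and $U_y$, and hence with $Q^y$. These pairs contribute nothing.
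* For $x\neq y$, we have $Q^x_a=(U_yU_x)^\dagger P^x_aU_yU_x$, while $(U_xU_y)^\dagger P^x_aU_xU_y$ commutes with $Q^y$. By (C4), $\mathrm{MED}(Q^x,Q^y)^2\le4\|[U_x,U_y]\|_\tau^2$.
* We have $Q^x_a=(JU_x)^\dagger P^x_aJU_x$, while $(V_xJ)^\dagger P^x_aV_xJ$ commutes with $P^x$. By (C4), $\mathrm{MED}(Q^x,P^x)^2\le4\|W_x\|_\tau^2$.

Summing, and using (C2) and (C3), proves the lemma. ∎

**Lemma 5.** *This family has $\mathrm{Err}\ge c\log R-C$, also after tensoring with the identity on any ancilla.*

**Proof.** Write the total space as $\mathcal H\otimes\mathbb C^n$, where $\mathbb C^n$ includes $\mathcal R$ and the ancilla. Take an optimal context $(\varphi_i)$, with predictions $a_x(i)$ for $P^x$ and $b_x(i)$ for $Q^x$. Let $\mathbb E$ denote the average over a uniformly random $i$ and a point $z$ with density $|\varphi_i(z)|^2\omega$.

*A small error forces localization.* Let $\Psi_i\in\mathbb F_2^{\mathcal E}$ equal $a_x(i)+b_x(i)$ on each class $\mathcal E_x$. The projector $V_x^\dagger P^x_bV_x$ is multiplication by $P^x_{b+\Phi(z)|_{\mathcal E_x}}$. Wherever $\Phi(z)$ and $\Psi_i$ differ on $\mathcal E_x$, the projectors $P^x_{a_x(i)}$ and $V_x^\dagger P^x_{b_x(i)}V_x$ are therefore orthogonal. For fixed $i$, the probability of this event is at most
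$$
\|(I-P^x_{a_x(i)})\varphi_i\|^2+\|(I-P^x_{b_x(i)})V_xJ\varphi_i\|^2 .
$$
The second term is at most $2\|(I-Q^x_{b_x(i)})\varphi_i\|^2+2\|W_x\varphi_i\|^2$. Summing over $x$, averaging over $i$, and using (C3), we obtain
$$
\mathbb E\,d_H(\Phi(z),\Psi_i)\le2\,\mathrm{Err}+C .
$$
Choose $z_i$ to minimize $d_H(\Phi(z_i),\Psi_i)$. The triangle inequality gives $d_H(\Phi(z),\Phi(z_i))\le2d_H(\Phi(z),\Psi_i)$. By (B3), the random variable $s=1+\rho(z,z_i)$ satisfies
$$
\mathbb E\,s\le8\,\mathrm{Err}+C.\tag{C5}
$$

*Topology prevents localization.* Let $k\le R$ be a power of two, and put $r=R/k$. By Lemma 2,
$$
|\deg F^{\otimes k}|=\frac{2h}r,\qquad1-\big(\mathrm{Tr}[F(z)F(z_i)]\big)^k\le C\min\{1,s/r\}.
$$
Apply Lemma 1 to $F^{\otimes k}$, divide by $n\dim\mathcal H$, and use (C1). The result is
$$
c\le\mathbb E\big[r\min\{1,s/r\}^3\big].
$$
There are at least $\log_2R$ values of $r$, and they form a geometric progression of ratio two. For fixed $s$, the terms with $r\le s$ sum to at most $2s$, and so do the terms with $r>s$. Hence $c\log_2R\le4\,\mathbb E\,s$. Together with (C5), this proves the lemma. ∎

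**Proof of Theorem 1.** Adding trivial observables changes neither $\mathrm{Inc}$ nor $\mathrm{Err}$, so it suffices to use at most $m$ observables.

First let $m$ be large. With the colouring of Lemma 3, we can take $R$ proportional to $m$. Lemmas 4 and 5 then give $\mathrm{Inc}\le C$ and $\mathrm{Err}\ge c\log m$. If instead every edge has its own colour, all the observables have two outcomes and there are at most $3R\,3^R$ of them. Taking $R$ proportional to $\log m$ gives $\mathrm{Err}\ge c\log\log m$.

For bounded $m$, use the Pauli observables $X$ and $Z$. Any commuting Hermitian unitaries $X',Z'$, with or without an ancilla, satisfy
$$
2=\|[X,Z]\|_\tau\le2\|X-X'\|_\tau+2\|Z-Z'\|_\tau .
$$
The corresponding error $\frac14(\|X-X'\|_\tau^2+\|Z-Z'\|_\tau^2)$ is thus at least $1/8$. This completes part 2, and part 1 for $t=1$.

For general $t$, let $j=\min\{\lfloor t\rfloor,\lfloor m/2\rfloor\}\ge t/3$. Place a copy of the example with $\lfloor m/j\rfloor$ observables on each of $j$ tensor factors. Different copies commute, so $\mathrm{Inc}\le Cj$. A context for the whole family is a context for each copy, with the other factors serving as an ancilla. Therefore
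$$
\mathrm{Err}\ge cj\log\lfloor m/j\rfloor\ge c\,t\log(2m/t).\qquad\blacksquare
$$

## Appendix D: Proof of Theorem 2

**A joint POVM.** Measure $P^1,\dots,P^m$ in sequence. The $x$-th marginal of the resulting POVM is $X_{x,a}=\mathscr P^1\cdots\mathscr P^{x-1}(P^x_a)$, where $\mathscr P^y$ is the dephasing channel of $P^y$. We bound its error $e_x=1-\sum_a\tau(P^x_aX_{x,a})$ by the argument of the quantum union bound [16].

Regard $\psi=(P^x_a)_a$ as a unit vector for the tracial inner product. Apply the projections $\mathscr P^{x-1},\dots,\mathscr P^1$ successively, and let $r_y$ be the component removed by $\mathscr P^y$. The final vector has inner product $1-e_x$ with $\psi$, so
$$
\sum_y\|r_y\|^2\le1-(1-e_x)^2\le2e_x .
$$
By (1) and the Cauchy–Schwarz inequality,
$$
e_x=\sum_{y<x}\langle\psi-\mathscr P^y\psi,\,r_y\rangle\le\Big(2e_x\sum_{y<x}\mathrm{MED}(P^x,P^y)^2\Big)^{1/2}.
$$
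Thus $\eta:=\sum_xe_x\le2\,\mathrm{Inc}$, which proves the first claim.

Write $\alpha=(x,a)$ and $P_\alpha=P^x_a$. Expanding the squares gives
$$
\sum_\alpha\|X_\alpha-P_\alpha\|_\tau^2+\Big(m-\sum_\alpha\|X_\alpha\|_\tau^2\Big)=2\eta\le4t,\tag{D1}
$$
and both terms on the left are nonnegative.

**From the POVM to a basis.** Refine the POVM into rank-one operators $|v_\lambda\rangle\langle v_\lambda|$. Then $X_\alpha=\sum_\lambda\theta_\alpha(\lambda)|v_\lambda\rangle\langle v_\lambda|$ with $\theta_\alpha(\lambda)\in\{0,1\}$. For a projector $\Pi$ of rank $r$, define
$$
\Gamma(\Pi)=\sum_{\alpha,\lambda}\big\|(\Pi X_\alpha\Pi-\theta_\alpha(\lambda))\Pi v_\lambda\big\|^2=mr-\sum_\alpha\mathrm{Tr}\big[(\Pi X_\alpha\Pi)^2\big].
$$
By (D1), $\Gamma(I)\le4td$.

We generate a basis by the sampling rule for determinantal processes [17]. Starting from $\Pi=I$, choose $\lambda$ with probability $\|\Pi v_\lambda\|^2/r$ and output $\varphi=\Pi v_\lambda/\|\Pi v_\lambda\|$. Then continue with $\Pi'=\Pi-|\varphi\rangle\langle\varphi|$. Put
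$$
\beta_r=\sum_\alpha\big(\|\Pi X_\alpha\varphi\|^2-\langle\varphi|X_\alpha|\varphi\rangle^2\big)\le m .
$$
A variance is at most the second moment about any point, so $\mathbb E[\beta_r\mid\Pi]\le\Gamma(\Pi)/r$. Direct expansion gives
$$
\Gamma(\Pi')=\Gamma(\Pi)-m+\sum_\alpha\|\Pi X_\alpha\varphi\|^2+\beta_r .
$$
The conditional average of $|\varphi\rangle\langle\varphi|$ is $\Pi/r$, so the sum on the right has conditional mean $m-\Gamma(\Pi)/r$. It follows that $\mathbb E[\Gamma(\Pi')\mid\Pi]\le\Gamma(\Pi)$, and hence $\mathbb E\beta_r\le\min\{m,4td/r\}$.

If $4t>m$, the theorem follows from $\mathrm{Err}\le m$. Otherwise, some realization of the basis satisfies
$$
\frac1d\sum_r\beta_r\le\frac1d\int_0^d\min\{m,4td/r\}\,\mathrm dr=4t\Big(1+\log\frac m{4t}\Big).
$$
Let $\mathrm{off}(\cdot)$ denote the off-diagonal part in this basis. By construction, $\sum_\alpha\|\mathrm{off}(X_\alpha)\|_\tau^2=\frac2d\sum_r\beta_r$.

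For each basis vector, predict the most likely outcome of each observable. Every probability distribution satisfies $1-\max_ap_a\le1-\sum_ap_a^2$. Using (D1), we conclude that
$$
\mathrm{Err}\le\sum_\alpha\|\mathrm{off}(P_\alpha)\|_\tau^2\le8t+16t\Big(1+\log\frac m{4t}\Big).\qquad\blacksquare
$$

## References

[1] N. Gao, D. Li, A. Mishra, J. Yan, K. Simonov, and G. Chiribella, *Measuring incompatibility and clustering quantum observables with a quantum switch*, arXiv:2208.06210.

[2] M. de la Salle, *Orthogonalization of positive operator valued measures*, arXiv:2103.14126.

[3] R. Chao, B. W. Reichardt, C. Sutherland, and T. Vidick, *Overlapping qubits*, ITCS (2017).

[4] M. Chapman, T. Vidick, and H. Yuen, *Efficiently stable presentations from error-correcting codes*, arXiv:2311.04681.

[5] L. Glebsky, arXiv:1002.3082; N. Filonov and I. Kachkovskiy, arXiv:1008.4002; M. Bansil and I. Kachkovskiy, arXiv:2608.31000.

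[6] D. Voiculescu, Acta Sci. Math. (Szeged) **45**, 429 (1983).

[7] M. B. Hastings, *Making almost commuting matrices commute*, arXiv:0808.2474.

[8] D. J. Thouless, J. Phys. C **17**, L325 (1984); D. Monaco, G. Panati, A. Pisante, and S. Teufel, Commun. Math. Phys. **359**, 61 (2018).

[9] M. Gromov and H. B. Lawson, Ann. Math. **111**, 209 (1980).

[10] D. Dhar, P. Ruelle, S. Sen, and D.-N. Verma, J. Phys. A **28**, 805 (1995); R. Bacher, P. de la Harpe, and T. Nagnibeda, Bull. Soc. Math. France **125**, 167 (1997).

[11] G. Arzhantseva, E. Guentner, and J. Špakula, Geom. Funct. Anal. **22**, 22 (2012).

[12] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Chapters V–VIII.

[13] P. Buser, Math. Z. **162**, 87 (1978); S. Hoory, N. Linial, and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006).

[14] G. Stampacchia, Ann. Inst. Fourier **15**, 189 (1965).

[15] N. Alon and J. Spencer, *The Probabilistic Method*, Chapter 5; N. Alon, J. Grytczuk, M. Hałuszczak, and O. Riordan, Random Struct. Algorithms **21**, 336 (2002).

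[16] J. Gao, Phys. Rev. A **92**, 052331 (2015); R. O'Donnell and R. Venkateswaran, *The quantum union bound made easy*, SOSA (2022).

[17] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, Probab. Surv. **3**, 206 (2006).
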